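\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathsf d}
\newcommand{\len}{\mathsf L}
\newcommand{\cost}{\mathsf c}
\newcommand{\nn}{\mathbf n}
\DeclareMathOperator{\diam}{diam}

\title{Path-dependent first-passage percolation without marks\\ and continuity of the negative-weight transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
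\maketitle

\begin{abstract}
We prove a shape theorem for Euclidean first-passage percolation in which the power applied to a step depends on the length already travelled. Gallo, Jonckheere and Wences observed that this clock degenerates when points can be revisited, and replaced it by a system of marks. We keep the clock and take paths to be self-avoiding. The limit is an optimal control problem with a nonlinear effective Lagrangian, which we show is continuously differentiable and blows up at unit speed with exponent $(\alpha-1)(d-1)/(2d)$. The proof rests on a result about first-passage percolation with negative weights. In every dimension $d\ge2$, when length or steps are rewarded at rate $h$, the time constant of self-avoiding paths is positive below a critical value $h_c$, and passage times are $-\infty$ above it. We prove that this transition is continuous, with a power-law bound.
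\end{abstract}

\section{Introduction}

\paragraph{A clock driven by the length of the path}
First-passage percolation (FPP) goes back to \cite{HW65}. In the Euclidean model of \cite{HN}, a step of length $\ell$ between two Poisson points costs $\ell^\alpha$, with $\alpha>1$, and the least cost from $0$ to $x$ is asymptotic to $\mu(d,\alpha)|x|$ for a constant $\mu(d,\alpha)>0$. For $n$ points sampled from a density $f$ on a manifold, the rescaled cost converges to a multiple of the Fermat distance \cite{HDH,GJS}.

To obtain an asymmetric cost for learning tasks, Gallo, Jonckheere and Wences \cite{GJW} let the power vary along the path as $\alpha+A(t)/\log n$. The natural clock $t$ is the length travelled so far. They point out that a path can advance this clock almost for free by going back and forth between two nearby points. Their model therefore counts marks placed at a prescribed mesoscopic distance from each other. For non-decreasing $A$ they prove convergence to $\mu(d,\alpha)C_\infty$, where
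\begin{equation}\label{eq:old}
C_\infty(x,y)=\inf_{|\Gamma'|=1}\int \Phi(t,\Gamma(t))\,dt,\qquad \Phi(t,x)=e^{-A(t)/d}f(x)^{-\frac{\alpha-1}{d}}.
\end{equation}

Here we solve the model with the natural clock. We only ask that no sample point be used twice, a restriction that changes nothing when $A$ is constant. There is no mesoscopic parameter, and $A$ need not be monotone. The limit is
\begin{equation}\label{eq:new}
C_\Lambda(x,y)=\inf_{\Gamma}\mathcal A(\Gamma),\qquad \mathcal A(\Gamma)=\int_0^{t_\Gamma}\Phi(t,\Gamma(t))\,\Lambda(|\Gamma'(t)|)\,dt .
\end{equation}
The infimum is over $1$-Lipschitz curves from $x$ to $y$, of any duration $t_\Gamma\ge0$. The function $\Lambda$ depends only on $d$ and $\alpha$. The speed is now part of the optimization, because a discrete path can be more or less tortuous at the microscopic scale.

\paragraph{Negative weights and a continuous phase transition}
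To price the length of a path, one gives a step the weight $\ell^\alpha-h\ell$. For $h>0$ short steps have negative weight, and self-avoidance becomes a real constraint. On $\Z^d$, shifting the weights is a classical way to study the length of geodesics \cite{HW65,SW}. Krishnan, Rassoul-Agha and Sepp\"al\"ainen \cite{KRS} made this into a convex duality between shift and length, for paths that may repeat vertices. They also proved a shape theorem for slightly negative weights. Without a constraint on the endpoint, laws of large numbers are known for greedy lattice paths \cite{GK} and for paths of least average edge length through Poisson points \cite{AK}.

We need the whole range between these two problems, and most of all its end. When $h$ reaches the value at which long paths start to pay for themselves, does the time constant reach zero, or does it jump from a positive value to $-\infty$? A jump would mean that stalling and travelling are done by different kinds of paths. Theorem~\ref{th:transition} rules out a jump in every dimension, with a power-law bound. We know of no earlier result of this kind for FPP with negative weights. A by-product is a solution of Open Problem~5 of Aldous and Krikun \cite{AK}.

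\paragraph{Main mathematical challenges to reach \eqref{eq:new}}
There are three obstacles that the marked model does not have.

\emph{No triangle inequality:} two optimal paths cannot be concatenated, since they may share points, and erasing a loop may increase the weight. Confining paths to disjoint regions restores subadditivity. One must then prove that unconfined paths do no better.

\emph{Buried endpoints:} near the critical reward, a good path may fill a region and surround its own endpoints. It cannot then be inserted into a longer path. We cut every path into pieces that lie in half-balls, and insert such pieces in pairs related by a point reflection.

\emph{No linear bound on the length:} a path of diameter $R$ may have of order $R^d$ steps, so the usual concentration inequalities give nothing at scale $R$. We work instead with an $L^p$ norm of the positive part of the passage time. If this norm grows almost linearly, averaging forces the passage time to concentrate.

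\paragraph{Organization of the paper}
Section~\ref{sec:main} defines the models and states the results. Section~\ref{sec:overview} outlines the proof and says where each step is carried out.

\section{Self-avoiding path-dependent FPP: Main results}\label{sec:main}

\subsection{Definition of the microscopic models}
A \emph{path} of a set $Q$ is a finite sequence of distinct points of $Q$. A \emph{route} from $x$ to $y$ through $Q$ is a sequence $(x,q_1,\dots,q_{k-1},y)$, $k\ge1$, in which the $q_i$ are distinct points of $Q$. For a path or route $\gamma$ with step lengths $\ell_1,\dots,\ell_k$, put
\[
\len(\gamma)=\sum_i\ell_i,\qquad \cost(\gamma)=\sum_i\ell_i^\alpha .
\]
Let $Q_n$ consist of $n$ i.i.d.\ points with density $f$ on a Riemannian manifold $S$. Step lengths on $S$ are measured by $\dist$, which is either the Riemannian distance or the Euclidean distance of a smooth isometric embedding.

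\begin{definition}[Fermat cost with the length clock]
For $x,y\in S$,
\[
C_n(x,y)=\min_\gamma\sum_{i}\ell_i^{\,\alpha+A(\ell_1+\dots+\ell_{i-1})/\log n},
\]
where $\gamma$ ranges over the routes from $x$ to $y$ through $Q_n$.
\end{definition}

Let $\Xi$ be a Poisson process of unit intensity on $\R^d$. In the homogeneous model we reward either length ($\sigma=1$) or steps ($\sigma=0$).

\begin{definition}[Passage time with reward $h$]
Let $w_h(\ell)=\ell^\alpha-h\ell^\sigma$ and $W_h(\gamma)=\sum_iw_h(\ell_i)$. For $x,y\in\R^d$, let $D_h(x,y)$ be the infimum of the \emph{weight} $W_h(\gamma)$ over the routes from $x$ to $y$ through $\Xi$.
\end{definition}

\subsection{Assumptions}
\begin{assumption}\label{as:alpha}
We have $d\ge2$, $\alpha>1$ and $\sigma=1$. In Theorem~\ref{th:transition} and its proof we also allow $\sigma=0$ with $\alpha\ge1$. If $\alpha=1$, only $h\ge0$ is considered.
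\end{assumption}
\begin{assumption}
The manifold $S$ is smooth, compact, connected, without boundary and of dimension $d$. The density $f$ is continuous and positive. The function $A\colon[0,\infty)\to[0,\infty)$ is continuous and bounded.
\end{assumption}

\subsection{Statements of the main results}

\paragraph{Continuity of the transition}
\begin{theorem}\label{th:transition}
There are $h_c\in(0,\infty)$, $\kappa_*\in(0,1)$ and $C<\infty$, depending only on $d,\alpha,\sigma$, such that the following hold.
\begin{enumerate}
\item[(i)] If $h<h_c$, then almost surely $D_h(0,x)/|x|\to\mu(h)$ as $|x|\to\infty$. The function $\mu$ is deterministic, positive and concave.
\item[(ii)] If $h>h_c$, then almost surely $D_h(x,y)=-\infty$ for all $x,y$.
\item[(iii)] For $0\le h<h_c$ and $|x|\ge1$,
\[
\mu(h)\le C(h_c-h)^{\kappa_*},\qquad \E\big[D_{h_c}(0,x)^+\big]\le C|x|^{1-\kappa_*}.
\]
\end{enumerate}
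\end{theorem}

\paragraph{Shape Theorem for the length clock}
With $\sigma=1$, define the effective Lagrangian by
\begin{equation}\label{eq:Lambda}
\Lambda(v)=\sup_{h<h_c}\{h+v\mu(h)\},\qquad v\ge0 .
\end{equation}

\begin{theorem}\label{th:shape}
Almost surely,
\[
\sup_{x,y\in S}\Big|n^{\frac{\alpha-1}{d}}C_n(x,y)-C_\Lambda(x,y)\Big|\longrightarrow0 .
\]
Moreover, almost surely, every sequence of $C_n$-optimal routes from $x$ to $y$, interpolated geodesically and parametrized by $\len$, has a subsequence that converges uniformly to a minimizer $\Gamma$ of \eqref{eq:new}. The lengths of these routes converge to $t_\Gamma$.
\end{theorem}

\begin{theorem}\label{th:Lambda}
The function $\Lambda$ is convex and non-decreasing. It is finite and continuously differentiable on $[0,1)$, and infinite on $[1,\infty)$. Furthermore:
\begin{enumerate}
\item[(i)] $\Lambda(0)=h_c>0$, and $\Lambda(v)-\Lambda(0)\le Cv^{1+\kappa_*}$ for $v\le1/2$;
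\item[(ii)] $c(1-v)^{-\zeta}\le\Lambda(v)\le C(1-v)^{-\zeta}$ on $[0,1)$, where $\zeta=\frac{(\alpha-1)(d-1)}{2d}$;
\item[(iii)] $\min_{v>0}\Lambda(v)/v=\mu(0)=\mu(d,\alpha)$.
\end{enumerate}
\end{theorem}

\paragraph{Scaling heuristics.}
Think of $\Lambda(v)$ as the least cost per unit length of a long path of $\Xi$ whose displacement is $v$ times its length. Near $x$, the sample is $\Xi$ shrunk by $(nf(x))^{-1/d}$. A step of order $n^{-1/d}$ has $\ell^{A/\log n}\approx e^{-A/d}$, as in \cite{GJW}. This gives the integrand in \eqref{eq:new}. By Theorem~\ref{th:Lambda}(i), stalling has the positive price $h_c$, and a stalling path can drift at no extra cost to first order.

\begin{remark}
Let $v_*$ minimize $\Lambda(v)/v$. Restricting \eqref{eq:new} to curves of speed $v_*$ gives $\mu(d,\alpha)C_\infty$, with $A(t)$ replaced by $A(t/v_*)$. For constant $A$ nothing is lost, and we recover the Fermat distance. In general the restriction is not optimal. For instance, let $f$ be constant and $A$ strictly increasing. Since $\Lambda$ is differentiable and $\Lambda'(v_*)=\mu(d,\alpha)>0$, slowing down at the start and speeding up at the end lowers the action to first order.
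\end{remark}

\paragraph{Short cycles through random points}
Put $n$ independent uniform points in a cube of volume $n$, and let $L(n,m)$ be the length of the shortest cycle through some $m$ of them. By \cite[Theorem~1]{AK}, $L(n,\lceil\delta n\rceil)/(\delta n)$ converges in $L^2$ to a constant $c(\delta)$, which has a positive limit $c(0+)$ as $\delta\downarrow0$. Open Problem~5 of \cite{AK} asks for the following when $m_n$ exceeds every power of $\log n$.

\begin{corollary}\label{cor:AK}
For $\alpha=1$ and $\sigma=0$ we have $h_c=c(0+)$. If $m_n/\log n\to\infty$ and $m_n/n\to0$, then $L(n,m_n)/m_n\to c(0+)$ in probability.
\end{corollary}

We do not identify the optimal exponent $\kappa_*$, and we do not prove that $\Lambda$ is strictly convex.

\subsection{Proof overview and structure}\label{sec:overview}
Let $b_h(s)$ be an $L^p$ norm of the positive part of the passage time across a narrow diamond of length $s$. We call a scale $R$ regular if $b_h$ has grown almost linearly up to $R$.
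\begin{itemize}
\item \textbf{Step 1} (Section~\ref{sec:step1}). At a regular scale, \emph{all} paths in a ball pay nearly $b_h(R)/R$ per unit of diameter. Otherwise pieces of cheap paths could be spliced into a crossing that beats $b_h(R)$.
\item \textbf{Step 2} (Section~\ref{sec:step2}). This estimate extends to infinite volume and survives a small increase of $h$. So there are no large regular scales at $h_c$, which proves Theorem~\ref{th:transition}.
\item \textbf{Step 3} (Section~\ref{sec:step3}). We construct paths of any speed $v\in(0,1)$ and cost $\Lambda(v)$, using $\mu(h_c-)=0$, and prove Theorem~\ref{th:Lambda}.
\item \textbf{Final step} (Section~\ref{sec:final}). We transfer both bounds to the manifold.
\end{itemize}
Section~\ref{sec:prelim} states the auxiliary lemmas, which are proved in Appendix~\ref{sec:app}.

\section{Preliminaries and further notation}\label{sec:prelim}

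\subsection{Notation}
Unless stated otherwise, paths are paths of $\Xi$, and $B(x,r)$ is a closed ball. Constants $c,C>0$ may change from line to line. They depend on $d,\alpha,\sigma$ and, locally uniformly, on $h$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(s^{-k})$ for every $k$, where $s$ is the large parameter. By the Marcinkiewicz--Zygmund inequality, i.i.d.\ variables satisfy
\begin{equation}\label{eq:MZ}
\Big\|\sum_{i=1}^k(Z_i-\E Z_i)\Big\|_p\le C_p\sqrt k\,\|Z_1\|_p,\qquad p\ge2 .
\end{equation}
In particular, the law of large numbers holds w.o.p.\ when all moments are finite.

\subsection{Preliminaries concerning disjoint paths}
We use the BK inequality for Poisson processes \cite{vdB} in the following form. If $\mathcal P_1,\dots,\mathcal P_k$ are measurable families of finite sequences in a bounded set, then
\begin{equation}\label{eq:BK}
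\P(\text{$\Xi$ has vertex-disjoint paths }\gamma_1\in\mathcal P_1,\dots,\gamma_k\in\mathcal P_k)\le\prod_{i}\P(\text{$\Xi$ has a path in }\mathcal P_i).
\end{equation}

\begin{lemma}\label{le:split}
Let $\nu,a,c_1\ge0$ be such that $\nu\ell-w_h(\ell)\le c_1$ for all $\ell$. Put $g(\gamma)=\nu\diam\gamma-W_h(\gamma)$. If $g(\gamma)>k(a+2c_1)$, then $\gamma$ has $k$ vertex-disjoint subpaths with $g>a$.
\end{lemma}

A path from $x$ to $y\ne x$ is \emph{radial}, with radius $|y-x|$ and unit normal $\nn$, if it lies in the half-ball
\[
\{q:\ |q-x|\le|y-x|,\ (q-x)\cdot\nn\ge0\}.
\]
The next lemma is an isotropic variant of the bridge decomposition of Hammersley and Welsh \cite{HW62}.

\begin{lemma}\label{le:radial}
Let $a>0$. Every path $\gamma$ can be cut at one vertex into two arms with the following property. Read from that vertex, each arm is a succession of radial paths of radius at least $a$, followed by a \emph{remainder} that stays within distance $a$ of its first vertex. Consecutive pieces share an endpoint. If $\diam\gamma\ge a$, one of the radial pieces has radius $\diam\gamma$.
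\end{lemma}

\subsection{Preliminaries concerning diamonds}
The \emph{diamond} $\Diamond(x,y)$, of length $s=|x-y|$, is the open set of points $q$ such that both angles $\angle(q-x,y-x)$ and $\angle(q-y,x-y)$ are less than $1/100$. Write $\Diamond_s=\Diamond(0,se_1)$. A \emph{crossing} is a path in the diamond that starts within $\log s$ of $x$ and ends within $\log s$ of $y$. The diamond is \emph{void} if it has no crossing. Let $T_h(\Diamond)$ be the least weight of a crossing, or $0$ if $\Diamond$ is void.

All diamonds will have length at least a large constant $r_0$. Considering crossings with two vertices, we get
\begin{equation}\label{eq:void}
\P(\Diamond_s\text{ is void})\le2e^{-c(\log s)^d},\qquad T_h(\Diamond_s)\le Cs^\alpha .
\end{equation}
Set
\[
p=20d,\qquad b_h(s)=\|T_h(\Diamond_s)^+\|_p .
\]
If $\alpha=1$, the same crossings give $b_h(s)\le s$. Given a row of diamonds of length $r$ placed tip to tip on a line, their \emph{chain} is the path that follows an optimal crossing of each non-void diamond and links successive crossings by single steps.

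\begin{lemma}\label{le:chain}
The limit $\mu(h):=\lim_{s\to\infty}b_h(s)/s$ exists, and it is non-increasing in $h$. There is $C$ such that the following hold for $r\ge r_0$.
\begin{enumerate}
\item[(a)] $b_h(r)\le Cr$ and $\mu(h)\le(b_h(r)+C\log^\alpha r)/r$.
\item[(b)] For every $\eps>0$, w.o.p.\ $\Diamond_s$ has a crossing of weight at most $(\mu(h)+\eps)s$ whose steps have length at most $\log^2s$.
\item[(c)] If $\E T_h(\Diamond_r)<-C\log^\alpha r$, then almost surely the weight of the chain of the first $k$ diamonds of a row tends to $-\infty$ linearly in $k$, and $D_h\equiv-\infty$.
\end{enumerate}
\end{lemma}

We take this as the definition of $\mu(h)$. It is identified with the time constant in Section~\ref{sec:step2}.

\section{Step 1: From a regular scale to all paths in a ball}\label{sec:step1}

Fix $h$ and drop it from $b$, $T$ and $W$. Let $\tau=1/(4d)$ and $0<\kappa\le\tau/10$. We say that $R$ is \emph{$\kappa$-regular} if, with $\nu=b(R)/R$,
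\begin{equation}\label{eq:regular}
\nu\ge R^{-\kappa}\qquad\text{and}\qquad b(s)\le\beta(s):=(1+\kappa)\,\nu s\,(R/s)^\kappa\quad\text{for }\log R\le s\le R .
\end{equation}

\begin{proposition}\label{prop:key}
For every $\eps\in(0,1)$ there are $\eta,\kappa>0$ such that, for every large enough $\kappa$-regular $R$ and for $r=\eta R$,
\begin{equation}\label{eq:finite}
\P\big(W_h(\gamma)\ge\nu(\diam\gamma-\eps r)\text{ for all paths }\gamma\subset B(0,r)\big)\ge1-\eps .
\end{equation}
\end{proposition}

In this section $R$ is large and $\kappa$-regular, and $\rho=R^{\tau/(4\alpha)}$. Constants do not depend on $\kappa$, $\eta$ or $R$.

\subsection{Reaching a random endpoint}
We first join a fixed point to every point of a ball by dyadic chaining. A similar construction for positive weights appears in \cite[Lemma~4.1]{AB}.

\begin{lemma}\label{le:connect}
Let $e$ be a unit vector, $x_0\in\R^d$, $\rho<a\le R/100$ and $z_0=x_0+100ae$. To each $x\in B(x_0,a)$ one can assign a deterministic \emph{connector}: a sequence of at most $C\log R$ disjoint diamonds, with lengths in $[\rho,R]$, placed tip to tip from $z_0$ to a point within $C\rho$ of $x$. This can be done so that:
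\begin{enumerate}
\item[(a)] for every point $q$ of the connector, $q-x$ and $z_0-q$ make angles less than $1/10$ with $e$;
\item[(b)] at most $R^C$ different diamonds are used as $x$ varies;
\item[(c)] the maximum over $x$ of the sum of $T^+$ along the connector has $L^p$ norm at most $C\beta(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\ge1$, fix a $2^{-j}a$-net of $B(x_0,a)$ with at most $C2^{jd}$ points, and let $x_j$ be a point of it nearest to $x$. Put $z_j=x_j+100\cdot2^{-j}ae$. Use the diamonds $\Diamond(z_j,z_{j+1})$ for those $j\ge0$ with $2^{-j}a>\rho$. We have
\[
|z_j-z_{j+1}-50\cdot2^{-j}ae|\le\tfrac32\,2^{-j}a,\qquad |z_j-x-100\cdot2^{-j}ae|\le2^{-j}a .
\]
So the $j$th diamond lies in the slab $z_{j+1}\cdot e<q\cdot e<z_j\cdot e$, and the diamonds are disjoint. Property (a) follows from the convexity of a cone. The $j$th diamond has at most $C4^{jd}$ possible values. This gives (b), and bounds the norm in (c) by
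\[
C\sum_j4^{jd/p}\beta(100\cdot2^{-j}a)\le C\beta(a)\sum_j2^{j/10-j(1-\kappa)}\le C\beta(a).\qedhere
\]
\end{proof}

\subsection{Splicing radial paths}
A \emph{type} of scale $s$ and precision $\theta$ is a point $x_0$ together with unit vectors $u,\nn$ such that $u\cdot\nn\ge0$. A radial path from $x$ to $y$ with normal $\nn'$ has this type if
\[
|x-x_0|\le\theta s,\qquad|y-x_0-su|\le\theta s,\qquad|\nn'-\nn|\le\theta .
\]
Taking a net of the possible starting points, radii, directions and normals gives the following covering property.
\begin{equation}\label{eq:cover}
\parbox{0.85\textwidth}{The radial paths that start in $B(0,t)$ and have radius in $[\delta t,2t]$ are covered by $C(\delta\theta)^{-3d}$ types of precision $\theta$, with scales in $[\delta t,2t]$.}
\end{equation}

\begin{lemma}\label{le:splice}
Fix a type with $R^\tau\le s\le R/1000$ and $\rho/s<\theta\le10^{-4}$. Let $Y$ be the least weight of a path of this type, with $Y=\infty$ if there is none. Put
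\[
\omega=\sqrt{s/R}+R^{-\tau/2},\qquad\chi=\omega+(1+\kappa)(R/s)^\kappa-1 .
\]
\begin{enumerate}
\item[(a)] For $\eps\in(0,1)$, $\P(Y\le(1-\eps)\nu s)\le C_\eps(\theta^{9d}+\chi^{1/4})$.
\item[(b)] There is $c_2>0$ such that $\P(Y\le0)\le1-\theta$ whenever $s\le c_2R$ and $\theta\le c_2(s/R)^{2\kappa}$.
\item[(c)] For $M\ge1$, $\P(Y\le-M\beta(s))\le CM^{-1/2}$, provided $s/R$ and $1/R$ are small in terms of $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\lambda\in\R$ and let $\psi=\P(Y\le\lambda)$. We build a crossing of a diamond of length $R$ that uses paths of the given type where they are available. This is in the spirit of the improvement argument of \cite{vdBK}.

\smallskip\noindent\textbf{Half of a block.}
Let $a=\theta s$ and $e=(u+\nn)/|u+\nn|$. The vector $e$ makes an angle at most $\pi/4$ with both $u$ and $\nn$. By translation invariance we may take $x_0=100ae$. Put $z=su+200ae$, so that $s\le|z|\le1.02s$.

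Let $\gamma$ be a path of our type, from $x$ to $y$, with normal $\nn'$. Lemma~\ref{le:connect}, applied with centre $x_0$ and direction $-e$, gives a connector between $0$ and $x$. Applied with centre $x_0+su$ and direction $e$, it gives a connector between $y$ and $z$. By Lemma~\ref{le:connect}(a), the first connector lies in $\{(q-x)\cdot\nn'<0\}$. The second lies in $\{(q-x)\cdot\nn'>0\}$ and in $\{(q-y)\cdot(y-x)>0\}$, and this last set misses $B(x,|y-x|)$. Hence $\gamma$ and the two connectors are pairwise disjoint.

All three lie in the deterministic set
\[
H=\{q\in B(0,2s):\ q\cdot\nn>0,\ |q\cdot u|<z\cdot u\}.
\]
Indeed, since $|y-x|\le s+2a$, a vertex $q$ of $\gamma$ satisfies
\[
q\cdot\nn\ge x\cdot\nn-\theta|y-x|\ge69a-2a>0,\qquad -s<q\cdot u\le x_0\cdot u+s+3a<z\cdot u .
\]
For the connectors the claim follows from Lemma~\ref{le:connect}(a) and $y\cdot\nn>0$.

\smallskip\noindent\textbf{A block.}
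Let $\mathcal E$ be the event that both $\Xi$ and $-\Xi$ have a path of our type of weight at most $\lambda$. Since $H$ and $-H$ are disjoint, $\P(\mathcal E)=\psi^2$. On $\mathcal E$ we go from $-z$ to $0$ in $-H$, and from $0$ to $z$ in $H$, using two radial paths and optimal crossings of the diamonds of four connectors. Off $\mathcal E$ we use an optimal crossing of $\Diamond(-z,z)$, and we write $T=T(\Diamond(-z,z))$. If no diamond is void, the total weight of the pieces is at most
\[
Z=(2\lambda+V)\mathbf 1_{\mathcal E}+T^+\mathbf 1_{\mathcal E^c},
\]
where $V$ is the sum of the four maxima from Lemma~\ref{le:connect}(c). Thus
\begin{equation}\label{eq:VT}
\|V\|_p\le C\theta^{9/10}\beta(s),\qquad\|T^+\|_p\le\beta(2|z|)\le C\beta(s).
\end{equation}
The block lies in $B(0,2s)\cap\{|q\cdot u|<z\cdot u\}$, and $Z$ depends only on the points of $\Xi$ in that set.

\smallskip\noindent\textbf{A row of blocks.}
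Take a diamond of length $R$ whose axis is parallel to $z$. On the axis place $k\le R/(2|z|)$ successive translates of the block by $2z$, with a diamond of length between $300s$ and $302s$ at each end. These regions are disjoint and lie in the large diamond. The corresponding copies $Z_i$ of $Z$ are independent.

If none of the at most $R^C$ diamonds involved is void, linking all the pieces by single steps gives a crossing. There are at most $C\log R$ links per block, each of length at most $C\rho$. Their weight per block is at most $CR^{\tau/4}\log R\le R^{-\tau/2}\beta(s)$, because $\beta(s)\ge R^{\tau-\kappa}$. By \eqref{eq:void}, the event that some diamond is void contributes at most $1$ to $b(R)$. So \eqref{eq:MZ} gives
\[
\nu R=b(R)\le k(\E Z)^++C\sqrt k\,(|\lambda|+\beta(s))+kR^{-\tau/2}\beta(s).
\]
Writing $N=2\nu|z|$, we obtain
\begin{equation}\label{eq:master}
N\le(\E Z)^++C\omega\,(|\lambda|+\beta(s)).
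\end{equation}
If every block uses the diamond, the same argument gives $N\le\E T^++C\omega\beta(s)$.

\smallskip\noindent\textbf{Proof of (a).}
We may assume $\chi\le1$. Then $\|T^+\|_2\le(1+\chi)N$ and $\E T^+\ge(1-C\chi)N$. Hence $\|T^+-N\|_2\le C\sqrt\chi\,N$. With $\lambda=(1-\eps)\nu s$, H\"older's inequality and \eqref{eq:VT} yield
\[
\E Z/N\le(1-\eps)\psi^2+C\theta^{9/10}\psi^{2-2/p}+(1-\psi^2)+C\sqrt\chi .
\]
By \eqref{eq:master}, $\eps\psi^2\le C\theta^{9/10}\psi^{2-2/p}+C\sqrt\chi$. Since $p=20d$, this proves (a).

\smallskip\noindent\textbf{Proof of (b).}
Take $\lambda=0$ and divide \eqref{eq:master} by $\beta(s)$. By \eqref{eq:VT} and the Cauchy--Schwarz inequality,
\[
(s/R)^\kappa\le C\big(\sqrt\theta+\sqrt{1-\psi}+\omega\big).
\]
If $1-\psi<\theta$, this fails for $c_2$ small and $R$ large.

\smallskip\noindent\textbf{Proof of (c).}
Take $\lambda=-M\beta(s)$. Then $\E Z\le(C-2M\psi^2)\beta(s)$. If the right-hand side were negative, \eqref{eq:master} would give $(s/R)^\kappa\le CM\omega$. This is false when $s/R$ and $1/R$ are small.
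\end{proof}

\subsection{The weight of the remainders}
Let $G(s)\ge0$ be the maximum of $-W(\gamma)$ over the paths in $B(0,s)$. Let $m(s)$ be the least number such that $\P(G(s)>m(s))\le1/2$. Lemma~\ref{le:split} with $\nu=0$ and \eqref{eq:BK} give
\[
\P\big(G(s)>k(m(s)+C)\big)\le2^{-k}.
\]
A path that starts in $B(0,s)$ and stays within $\delta s$ of its first vertex lies in one of $C\delta^{-d}$ fixed balls of radius $2\delta s$. So for $\delta\le1/8$, with probability at least $1-\delta$, all such paths satisfy
\begin{equation}\label{eq:remainder}
W(\gamma)\ge-C_1\log(1/\delta)\,\big(m(2\delta s)+1\big).
\end{equation}

\begin{lemma}\label{le:gain}
Let $\eta$ be small enough, $r=\eta R$, and $R$ large in terms of $\eta$. Then
\[
m(s)\le C\eta^{-9d\kappa}\,\nu\sqrt{rs}\qquad\text{for }R^\tau\le s\le r .
\]
\end{lemma}

\begin{proof}
Fix $\delta_0\le1/8$ such that $2C_1\log(1/\delta_0)\sqrt{2\delta_0}\le1/2$, and put $F(s)=m(s)/(\nu\sqrt{rs})$. The weight of a step is bounded below. So for $R^\tau\le s\le R^\tau/\delta_0$ we have $m(s)\le Cs^d\le CR^{1/4}$, and hence $F(s)\le1$.

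Now let $R^\tau/\delta_0<s\le r$. Decompose each path in $B(0,s)$ by Lemma~\ref{le:radial} with $a=\delta_0s$. Apply \eqref{eq:cover} with precision $10^{-4}$, and Lemma~\ref{le:splice}(c) with a large constant $M$. With probability at least $7/8$, every radial piece of every path has weight at least $-C\beta(s)$.

Next we count the pieces of non-positive weight. Apply \eqref{eq:cover} with $\theta=c_2(\delta_0s/R)^{2\kappa}$, which gives $C\theta^{-3d}$ types. By Lemma~\ref{le:splice}(b) and \eqref{eq:BK}, the maximal number of vertex-disjoint paths of one type with non-positive weight has mean at most $1/\theta$. The radial pieces of a path fall into four vertex-disjoint families, according to the arm and the parity of the index. By Markov's inequality, with probability at least $7/8$, no path has more than $C\theta^{-3d-1}\le C(R/s)^{8d\kappa}$ radial pieces of non-positive weight.

Together with \eqref{eq:remainder} for the two remainders, these events have probability more than $1/2$. Therefore
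\[
m(s)\le C\nu s(R/s)^{9d\kappa}+2C_1\log(1/\delta_0)\big(m(2\delta_0s)+1\big).
\]
Since $9d\kappa\le1/2$, this gives $F(s)\le C\eta^{-9d\kappa}+\frac12F(2\delta_0s)$. Iterating proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}
We choose $\delta,\theta,\eta,\kappa$ in this order, and then take $R$ large. The choice of $\kappa$ will ensure that $\eta^{-9d\kappa}\le2$.

By \eqref{eq:remainder} and Lemma~\ref{le:gain}, there is $\delta\le\eps/10$, independent of the later choices, with the following property. With probability at least $1-\delta$, every path that starts in $B(0,r)$ and stays within $\delta r$ of its first vertex has weight at least $-\eps\nu r/5$.

Apply \eqref{eq:cover} with $t=r$ and $\theta\le\eps/10^4$, and Lemma~\ref{le:splice}(a) with $\eps/10$. Except with probability
\[
C_\eps(\delta\theta)^{-3d}\big(\theta^{9d}+\bar\chi^{1/4}\big),\qquad \bar\chi=\sqrt{2\eta}+R^{-\tau/2}+(1+\kappa)(\delta\eta)^{-\kappa}-1,
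\]
every radial path in $B(0,r)$ of radius at least $\delta r$ has weight at least $(1-\eps/5)\nu$ times its radius. Taking $\theta$, then $\eta$, then $\kappa$ small makes this probability at most $\eps/2$.

Suppose both events occur, and decompose $\gamma\subset B(0,r)$ with $a=\delta r$. All radial pieces have positive weight. If $\diam\gamma\ge\delta r$, one of them has radius $\diam\gamma\le2r$, so
\[
W(\gamma)\ge(1-\eps/5)\nu\diam\gamma-2\eps\nu r/5\ge\nu(\diam\gamma-\eps r).
\]
If $\diam\gamma<\delta r$, then $W(\gamma)\ge-2\eps\nu r/5\ge\nu(\diam\gamma-\eps r)$. \qed

\section{Step 2: From a ball to infinite volume}\label{sec:step2}

\subsection{A finite-size criterion}
The block argument below is modelled on those of Kesten \cite{Kesten}. Lemma~\ref{le:split} controls the negative contribution of the bad blocks.

\begin{proposition}\label{prop:criterion}
There is $\eps_0=\eps_0(d)\in(0,1/100)$ with the following property. Suppose that \eqref{eq:finite} holds for some $\eps\le\eps_0$ and $\nu,r>0$, and that
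\begin{equation}\label{eq:c1}
\nu\ell-w_{h+1}(\ell)\le\eps\nu r/2\qquad\text{for all }\ell .
\end{equation}
Then there is $h'>h$ such that for every $t\ge r$, with probability at least $1-2e^{-t/r}$, all paths starting in $B(0,t)$ satisfy
\[
W_h(\gamma)\ge W_{h'}(\gamma)\ge(1-20\eps)\,\nu\diam\gamma-20\eps\nu t .
\]
In particular, $\mu(h')\ge(1-40\eps)\nu>0$.
\end{proposition}

\begin{proof}
Put $g(\gamma)=\nu\diam\gamma-W_{h'}(\gamma)$, and call $\gamma$ \emph{bad} if $g(\gamma)>2\eps\nu r$. A ball almost surely contains finitely many paths. So we can choose $h'\in(h,h+1]$ such that $B(0,r)$ contains a bad path with probability at most $2\eps$. By Lemma~\ref{le:split} and \eqref{eq:c1}, a path with $g>3k\eps\nu r$ has $k$ vertex-disjoint bad subpaths.

Let $\gamma$ start in $B(0,t)$. Cut it into vertex-disjoint pieces $\gamma_1,\dots,\gamma_K$, joined by single steps. The piece $\gamma_i$ runs for as long as the path stays within $r/2$ of its first vertex $x_i$. Let $L$ be the sum of the diameters of the pieces and the lengths of the joining steps. Then $L\ge\diam\gamma$ and $L\ge\sum_i|x_{i+1}-x_i|\ge(K-1)r/2$. By \eqref{eq:c1},
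\begin{equation}\label{eq:blocks}
W_{h'}(\gamma)\ge\nu L-\sum_ig(\gamma_i)-K\eps\nu r/2 .
\end{equation}

Put $j=\lceil(L+t)/r\rceil$, so that $K\le2j$. Choose $o_i\in(r/\sqrt d)\Z^d$ within $r/2$ of $x_i$. Then $\gamma_i\subset B(o_i,r)$ and $|o_1|+\sum_i|o_{i+1}-o_i|\le3jr$. For a given $j$ there are thus at most $C_d^{\,j}$ possible sequences $(o_i)$.

Let $k_i\ge0$ be the least integer such that $g(\gamma_i)\le3(k_i+1)\eps\nu r$. If $\sum_ik_i\ge j$, there are $j$ vertex-disjoint bad paths, each in one of the balls $B(o_i,r)$. Their numbers can be distributed among the indices $i$ in at most $2^{3j}$ ways. By \eqref{eq:BK}, the probability that this happens for some path with the given $j$ is at most $(16C_d\eps)^j$, which is at most $e^{-j}$ for small $\eps_0$. The sum over $j\ge t/r$ is at most $2e^{-t/r}$.

Outside this event, every path has $\sum_ik_i<j$. The amount subtracted in \eqref{eq:blocks} is then at most $10\eps\nu rj\le20\eps\nu(L+t)$, which proves the inequality. For the last claim, apply it to the crossings of $\Diamond_t$.
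\end{proof}

At a large regular scale, \eqref{eq:c1} holds automatically. Indeed, $\nu r\ge\eta R^{1-\kappa}\to\infty$. The left-hand side is bounded, because $\nu\le C$ always and $\nu\le1$ when $\alpha=1$.

\subsection{Proof of Theorem~\ref{th:transition}}
Define $h_c=\sup\{h:\mu(h)>0\}$.

\smallskip\noindent\textbf{Below $h_c$.}
Suppose that $\mu(h)>0$. Since $b_h(s)/s\to\mu(h)$, every large $R$ is $\kappa$-regular, whatever $\kappa$ is. Propositions~\ref{prop:key} and~\ref{prop:criterion} show that $\mu(h')>0$ for some $h'>h$. They also show that for every $\eps>0$ there is $c_\eps>0$ such that for large $t$, with probability at least $1-e^{-c_\eps t}$,
\begin{equation}\label{eq:lower}
W_h(\gamma)\ge(\mu(h)-\eps)\diam\gamma-\eps t\qquad\text{for all paths starting in }B(0,t).
\end{equation}
Almost surely this holds for all large integers $t$.

Take a route from $0$ to $x$ with first step $\ell_1$. Apply \eqref{eq:lower} to its interior vertices, with $t=\lceil|x|+\ell_1\rceil$. For its first and last steps use $w_h(\ell)\ge\mu(h)\ell-C$. For $\eps<\mu(h)$, its weight is then at least $(\mu(h)-2\eps)|x|-C$. The matching upper bound follows from Lemma~\ref{le:chain}(b) and the Borel--Cantelli lemma, applied to the diamonds $\Diamond(0,x)$ with $x\in\Z^d$. Finally, $D_h(0,x)$ is concave in $h$, so $\mu$ is concave below $h_c$. This proves (i).

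\smallskip\noindent\textbf{The critical value is positive and finite.}
A crossing of $\Diamond_s$ becomes a route from $0$ to $se_1$ on adding two steps of length at most $\log s$. So $\mu(0)>0$, by \cite{HN} if $\alpha>1$ and trivially if $\alpha=1$. Hence $h_c>0$. For a fixed $r$, $\E T_h(\Diamond_r)\to-\infty$ as $h\to\infty$. The constant in Lemma~\ref{le:chain}(c) can be taken independent of $h\ge0$, since then $w_h(\ell)\le\ell^\alpha$. So $D_h\equiv-\infty$ for large $h$, and $h_c<\infty$ by (i).

\smallskip\noindent\textbf{At $h_c$.}
Let $\kappa$ be given by Proposition~\ref{prop:key} for $h=h_c$ and $\eps=\eps_0$. No large $R$ is $\kappa$-regular, since otherwise Proposition~\ref{prop:criterion} would give $\mu(h')>0$ for some $h'>h_c$.

The function $F(s)=b_{h_c}(s)/s^{1-\kappa}$ is locally bounded. If it were unbounded, there would be arbitrarily large $R$ with $F(R)\ge1$ and $\sup_{[r_0,R]}F\le(1+\kappa)F(R)$. Such $R$ satisfy \eqref{eq:regular}. Therefore
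\begin{equation}\label{eq:critical}
b_{h_c}(s)\le Cs^{1-\kappa}.
\end{equation}
With \eqref{eq:void}, this gives $\E[D_{h_c}(0,x)^+]\le C|x|^{1-\kappa}$.

Any crossing of $\Diamond_s$ has $\sum_i\ell_i^\sigma\le s\,\#(\Xi\cap\Diamond_s)$. So for $0\le h<h_c$ we have $b_h(s)\le Cs^{1-\kappa}+C(h_c-h)s^{d+1}$. By Lemma~\ref{le:chain}(a),
\[
\mu(h)\le C\big(s^{-\kappa}+(h_c-h)s^d\big),\qquad s\ge r_0 .
\]
Optimizing in $s$ proves (iii), with $\kappa_*=\kappa/(d+\kappa)$.

\smallskip\noindent\textbf{Above $h_c$.}
An $h_c$-optimal crossing of $\Diamond_r$ satisfies
\[
\sum_i\ell_i^\sigma\ge\frac{r/2-T_{h_c}(\Diamond_r)^+}{1+h_c}.
\]
This is clear for $\sigma=1$. For $\sigma=0$ it follows from $\ell^\alpha\ge\ell-1$. If $h>h_c$, then \eqref{eq:void} and \eqref{eq:critical} give $\E T_h(\Diamond_r)\le Cr^{1-\kappa}-c(h-h_c)r$. Lemma~\ref{le:chain}(c) now proves (ii). \qed

\begin{proof}[Proof of Corollary~\ref{cor:AK}]
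With probability tending to one, the $n$ points can be embedded in a Poisson process of intensity $1+\eps$. Fix $0\le h<h_c$, and apply \eqref{eq:lower} with $t=C\log n$ around each of $Cn$ points. With probability tending to one, every path with $m$ vertices has length at least $(1+\eps)^{-1/d}h(m-1)-C\log n$. So $L(n,m_n)/m_n\ge h_c-o(1)$ in probability.

Conversely, restrict to a subcube of volume $m_n/\delta$, use the definition of $c(\cdot)$, and let $\delta\downarrow0$. This gives $L(n,m_n)/m_n\le c(0+)+o(1)$ in probability.

It remains to show that $c(0+)\le h_c$. By \cite[Theorem~1(c)]{AK}, $c(0+)$ is the limit of the least average step length of a route that joins opposite corners of a large cube and stays inside it. For $h>h_c$, the chain of Lemma~\ref{le:chain}(c) along the diagonal gives such a route of negative weight, with probability tending to one. Hence $c(0+)\le h$.
\end{proof}

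\section{Step 3: The effective Lagrangian}\label{sec:step3}

From now on $\sigma=1$ and $\alpha>1$. By Theorem~\ref{th:transition}, $\mu$ is concave and continuous on $(-\infty,h_c]$, with $\mu(h_c)=0$. We may therefore include $h=h_c$ in \eqref{eq:Lambda}.

\subsection{Paths with a prescribed speed}
We start with nearly straight paths. For $\omega\in(0,1]$ let $a=\omega^{-(d-1)/(2d)}$. The boxes $[2ia,(2i+1)a]\times[0,a\sqrt\omega]^{d-1}$, $i\ge0$, have volume one. Visit one point in each non-empty box. Every step is at most $1+d\omega$ times its $e_1$-component. By the law of large numbers, the cost per unit distance is at most $Ca^{\alpha-1}$. Hence
\begin{equation}\label{eq:tube}
\mu(h)\le C\omega^{-\zeta}-h(1+d\omega)\qquad\text{for }h\le0 .
\end{equation}
Taking $v=1/(1+d\omega)$ in \eqref{eq:Lambda}, and using monotonicity for smaller $v$, we get $\Lambda(v)\le C(1-v)^{-\zeta}$ on $[0,1)$.

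Call a pair $(l,k)$ \emph{achievable} if for every $\eps>0$, w.o.p., $\Diamond_s$ has a crossing $\gamma$ with steps of length at most $\log^2s$ and with
\[
|\len(\gamma)-ls|\le\eps s,\qquad|\cost(\gamma)-ks|\le\eps s .
\]

\begin{proposition}\label{prop:achieve}
For every $v\in(0,1)$, the pair $(1/v,\Lambda(v)/v)$ is achievable.
\end{proposition}

\begin{proof}
The set $\mathcal K$ of achievable pairs is closed, and its elements have $l\ge1$. It is convex, since we can use two diamonds placed tip to tip. It is also stable under multiplication by any $M\ge1$. To see this, join the tips of $\Diamond_1$, inside it, by a simple polygonal line of length $M$ that has right angles and begins and ends along the axis. Subdivide it so finely that the diamonds on its segments are disjoint and lie in $\Diamond_1$. Then dilate by $s$ and cross these diamonds in turn.

Suppose that $\mu$ is differentiable at $h<h_c$. Take the crossing from Lemma~\ref{le:chain}(b), and apply \eqref{eq:lower} at $h\pm\delta$. Since $W_{h\pm\delta}=W_h\mp\delta\len$, we have w.o.p.
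\[
\frac{\mu(h-\delta)-\mu(h)-4\eps}{\delta}\le\frac{\len(\gamma)}s\le\frac{\mu(h)-\mu(h+\delta)+4\eps}{\delta}.
\]
Also $|W_h(\gamma)-\mu(h)s|\le4\eps s$. Letting $\eps$ and then $\delta$ tend to zero, we find that $(l,\mu(h)+hl)\in\mathcal K$ for $l=-\mu'(h)$. As $\mathcal K$ is closed and convex, the same holds for every $h<h_c$ and every supergradient $-l$ of $\mu$ at $h$.

Now let $l=1/v>1$. By \eqref{eq:tube}, $\mu(h)+hl\to-\infty$ as $h\to-\infty$. So this function attains its maximum, which is $\Lambda(v)/v$, at some $h\le h_c$. If $h<h_c$, we are done. If $h=h_c$, then $l_c:=-\mu'(h_c-)\le l$. Because $\mu(h_c-)=0$ and $\mathcal K$ is closed, $(l_c,h_cl_c)\in\mathcal K$. Multiplying by $l/l_c$ gives $(l,h_cl)\in\mathcal K$, which is the required pair.
\end{proof}

\subsection{Proof of Theorem~\ref{th:Lambda}}
Convexity, monotonicity and $\Lambda(0)=h_c$ follow from \eqref{eq:Lambda}. By Theorem~\ref{th:transition}(iii) and concavity, $\mu(h_c-x)\le C(x^{\kappa_*}+x)$ for all $x\ge0$. Thus for small $v$,
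\[
\Lambda(v)-\Lambda(0)\le\sup_{x\ge0}\{Cv(x^{\kappa_*}+x)-x\}\le Cv^{1/(1-\kappa_*)},
\]
which gives (i). Next, $\Lambda(v)\ge v\mu(0)$, with equality when $-1/v$ is a supergradient of $\mu$ at $0$. This gives (iii).

\smallskip\noindent\textbf{The price of straightness.}
For a step vector $z$, let $z_\perp$ be its component orthogonal to $e_1$, and put $\mathsf t(z)=|z_\perp|^2/|z|$. Let $\mathsf t(\gamma)$ be the sum over the steps of $\gamma$. For $\omega\in(0,1]$ and $a>0$ define
\[
\varphi(z)=\frac{|z|}{a}-\frac{|z|^\alpha}{a^\alpha}-\frac{\mathsf t(z)}{a\omega}.
\]
In polar coordinates,
\[
\int e^{\varphi(z)}dz\le Ca^d\int_0^\infty e^{\ell-\ell^\alpha}(\omega/\ell)^{\frac{d-1}2}\ell^{d-1}d\ell\le Ca^d\omega^{\frac{d-1}2}.
\]
Choose $a=c\,\omega^{-(d-1)/(2d)}$ so that this is at most $1/2$. Write $\varphi(\gamma)$ for the sum of $\varphi$ over the steps. By the Mecke formula, the sum of $e^{\varphi(\gamma)}$ over the paths starting in $B(0,s)$ has mean at most $Cs^d$. By Markov's inequality, w.o.p.\ all these paths satisfy
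\begin{equation}\label{eq:straight}
\len(\gamma)\le C\omega^\zeta\cost(\gamma)+\omega^{-1}\mathsf t(\gamma)+\sqrt s .
\end{equation}
We have $\mathsf t(z)\le2(|z|-z\cdot e_1)$. So the crossings of Proposition~\ref{prop:achieve} satisfy $\mathsf t\le2(1-v)\len+C\eps s$. For $v\ge3/4$, take $\omega=4(1-v)$ in \eqref{eq:straight}, and let $s\to\infty$ and then $\eps\to0$. This gives $\Lambda(v)\ge c(1-v)^{-\zeta}$. Hence (ii) holds, and $\Lambda=\infty$ on $[1,\infty)$.

\smallskip\noindent\textbf{Differentiability.}
It suffices to prove that $\mu$ is strictly concave. The maximizer in \eqref{eq:Lambda} is then unique for $v\in(0,1)$, so the convex function $\Lambda$ is differentiable there. By (i), it is then $C^1$ on $[0,1)$. We use the invariance of $\Xi$ under linear maps of determinant one, an idea taken from Bakhtin and Dow \cite{BD}.

Suppose that $\mu$ is affine with slope $-l$ on $[h_1,h_2]$, where $h_1<h_2<h_c$. Fix a small $\delta>0$. By the proof of Proposition~\ref{prop:achieve}, w.o.p.\ $\Diamond_s$ has a crossing $\gamma$ with
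\[
\len(\gamma)=ls+O(\delta^2s),\qquad W_{h_i}(\gamma)=\mu(h_i)s+O(\delta^2s),\quad i=1,2 .
\]
Let $U_\delta$ multiply the first coordinate by $e^\delta$ and the others by $e^{-\delta/(d-1)}$. Then
\[
|U_\delta z|=|z|+\delta\Big(|z|-\frac d{d-1}\mathsf t(z)\Big)+O(\delta^2|z|).
\]
Consequently there is a number $P$, the same for both signs and both $i$, such that
\[
W_{h_i}(U_{\pm\delta}\gamma)=W_{h_i}(\gamma)\pm\delta(P-h_iQ)+O(\delta^2s),\qquad Q=\len(\gamma)-\frac d{d-1}\mathsf t(\gamma).
\]
Apply \eqref{eq:lower} to the Poisson processes $U_{\pm\delta}\Xi$. The left-hand side is w.o.p.\ at least $e^{\pm\delta}\mu(h_i)s-O(\delta^2s)$. Using both signs, we get $P-h_iQ=\mu(h_i)s+O(\delta s)$. Subtracting the two equations gives $Q=ls+O(\delta s)$, and so $\mathsf t(\gamma)=O(\delta s)$. But $\cost(\gamma)=O(s)$ and $\len(\gamma)\ge s/2$. For small $\delta$ this contradicts \eqref{eq:straight} with $\omega=\sqrt\delta$. \qed

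\section{Final step: Proof of the Shape Theorem}\label{sec:final}

We show that almost surely
\begin{equation}\label{eq:goal}
n^{\frac{\alpha-1}d}C_n(x_n,y_n)\to C_\Lambda(x,y)\qquad\text{whenever }(x_n,y_n)\to(x,y).
\end{equation}
Since $S$ is compact, this implies uniform convergence. The \emph{scaled cost} of a route, or of a part of it, is $n^{(\alpha-1)/d}$ times its contribution to the sum defining $C_n$. Constants may now depend on $S,f,A$.

Given $\eps>0$, all normal charts of small enough radius are \emph{$\eps$-charts}: they distort $\dist$, volume and $f$ by factors of at most $1+\eps$. In an $\eps$-chart centred at $z$, the sample can be coupled w.o.p.\ between Poisson processes of intensities $(1\pm C\eps)nf(z)$. Through this coupling, a bound on all paths transfers from the larger process, and the existence of a path transfers from the smaller one. We use countably many such statements, with rational parameters. By the Borel--Cantelli lemma, almost surely each of them holds for all large $n$.

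\smallskip\noindent\textbf{Lower bound.}
For each rational $\eps$, fix a finite cover of $S$ by $\eps$-charts. Let $h<h_c$ be rational. Rescaling \eqref{eq:lower} shows that all paths $\gamma$ of $Q_n$ in the chart centred at $z$ satisfy
\begin{equation}\label{eq:local}
n^{\frac{\alpha-1}d}\cost(\gamma)\ge f(z)^{-\frac{\alpha-1}d}\big(h\len(\gamma)+\mu(h)\diam\gamma\big)-C_h\eps\len(\gamma)-o(1),
\end{equation}
where $o(1)$ is uniform in $\gamma$.

Steps of length $\ell\ge n^{-1/d}/\log n$ satisfy $\ell^{A(t)/\log n}\ge(1-o(1))e^{-A(t)/d}$. The shorter steps contribute at most $(\log n)^{1-\alpha}\len(\gamma)$ to the left-hand side of \eqref{eq:local}. Suppose that $\gamma$ is a part of a route, of bounded length, traversed during the time interval $I$. Its scaled cost is then at least
\begin{equation}\label{eq:discount}
(1-o(1))\,\min_Ie^{-A/d}\;n^{\frac{\alpha-1}d}\cost(\gamma)-o(1).
\end{equation}

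Consider, along a subsequence, routes $\gamma_n$ from $x_n$ to $y_n$ of bounded scaled cost. Their longest steps tend to zero. Take a rational $h\in(0,h_c)$, a small $\eps$, and $\delta$ so small that every path of length at most $2\delta$ lies in a chart. By \eqref{eq:local} and \eqref{eq:discount}, each part of $\gamma_n$ of length between $\delta$ and $2\delta$ has scaled cost at least $c\delta$. So the lengths $\len(\gamma_n)$ are bounded. By the Arzel\`a--Ascoli theorem, a further subsequence converges to a $1$-Lipschitz curve $\Gamma$ from $x$ to $y$, with $\len(\gamma_n)\to t_\Gamma$.

Let $\mathcal H$ be a finite set of rationals below $h_c$ that contains $0$, and put $\Lambda_{\mathcal H}(v)=\max_{h\in\mathcal H}\{h+v\mu(h)\}$. Given $\eps$, take a fine enough partition $(t_j)$ of $[0,t_\Gamma]$, and put $v_j=\dist(\Gamma(t_j),\Gamma(t_{j+1}))/(t_{j+1}-t_j)$. On each interval apply \eqref{eq:local} and \eqref{eq:discount} with the best $h\in\mathcal H$. The lower limit of the scaled costs is at least
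\[
\sum_j\big(\Phi(t_j,\Gamma(t_j))\,\Lambda_{\mathcal H}(v_j)-C_{\mathcal H}\eps\big)(t_{j+1}-t_j).
\]
As the mesh tends to zero, the step function with values $v_j$ converges boundedly to $|\Gamma'|$ almost everywhere. Let $\eps\to0$, and then increase $\mathcal H$. By monotone convergence, the lower limit is at least $\mathcal A(\Gamma)\ge C_\Lambda(x,y)$.

\smallskip\noindent\textbf{Following a short geodesic.}
Put $a_n=n^{-1/d}\log^3n$. A \emph{subsample of proportion $\xi$} consists of the points with indices in $(\xi_1n,\xi_2n]$, where $\xi_1,\xi_2$ are rational and $\xi_2-\xi_1=\xi$.

For every rational $\eps>0$ there is $\delta>0$ with the following property. Fix a subsample and rationals $v\in(0,1)$ and $\eps'>0$. For all large $n$, every geodesic segment $[z,z']$ of length $\Delta\in[\eps',\delta]$ has a path $\gamma$ of the subsample in its $\eps'$-neighbourhood such that:
\begin{itemize}
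\item its ends are within $a_n$ of $z$ and $z'$, and its steps have length at most $a_n$;
\item $|\len(\gamma)-\Delta/v|\le\eps\Delta/v$;
\item $n^{\frac{\alpha-1}d}\cost(\gamma)\le(1+\eps)(\xi f(z))^{-\frac{\alpha-1}d}\Lambda(v)\Delta/v$.
\end{itemize}
Indeed, the segment is straight in the normal chart at $z$. Divide it into a bounded number of diamonds narrower than $\eps'/4$, and apply Proposition~\ref{prop:achieve} in each. The failure probability decays faster than any power of $n$, uniformly in the segment. A union bound over the pairs of points of a $1/n$-net of $S$ then covers all segments.

\smallskip\noindent\textbf{Upper bound.}
Let $\Gamma$ be a curve from $x$ to $y$ with finite action. We may assume $t_\Gamma>0$, since a constant curve of short duration has small action. Slowing $\Gamma$ down by a factor close to one increases its action by an arbitrarily small amount, because $\Lambda$ is non-decreasing and $\Phi$ is continuous. So we may also assume $\sup|\Gamma'|<1$.

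Fix $\eps$ and a partition $(t_j)_{j=0}^J$ of $[0,t_\Gamma]$ of mesh less than $\min(\delta,\eps)$. Choose points $z_j$ very close to $\Gamma(t_j)$, with $z_0\ne x$ and $z_J\ne y$. Since $d\ge2$, we can choose each $z_j$ different from the earlier points and off short prolongations of the earlier segments. The segments $[z_j,z_{j+1}]$ then have positive lengths $\Delta_j$, and any two of them meet in at most one point. Choose rationals $v_j\in(0,1)$ such that $\Delta_j/v_j$ is very close to $t_{j+1}-t_j$. By Jensen's inequality and the continuity of $\Lambda$, we can arrange that
\begin{equation}\label{eq:jensen}
\Lambda(v_j)\Delta_j/v_j\le(1+\eps)\int_{t_j}^{t_{j+1}}\Lambda(|\Gamma'|)\,dt .
\end{equation}

From each segment remove short subarcs, called \emph{gaps}, around the points where it meets other segments. The remaining closed arcs are pairwise disjoint. The number $K$ of gaps does not depend on how short they are. Now apply the preceding paragraph with disjoint subsamples:
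\begin{itemize}
\item one of proportion $1-3\eps$ for all the remaining arcs, at the speeds $v_j$;
\item one of proportion $\eps/K$ for each gap, at speed $1/2$;
\item one of proportion $\eps$ for each of $[x_n,z_0]$ and $[z_J,y_n]$, at speed $1/2$.
\end{itemize}
If $\eps'$ is small, all the resulting paths are vertex-disjoint. Linking them by single steps gives a route from $x_n$ to $y_n$ whose steps have length at most $2a_n$. Such steps satisfy $\ell^{A(t)/\log n}\le(1+o(1))e^{-A(t)/d}$.

Take $z_0$ close enough to $x$, $z_J$ close enough to $y$, and then the gaps short enough. The last two groups of paths then have total length and total scaled cost at most $\eps$. So the clock is within $C_\Gamma\eps$ of $t_j$ along the $j$th segment. By \eqref{eq:jensen} and the continuity of $\Phi$, the upper limit of the scaled cost exceeds $\mathcal A(\Gamma)$ by at most an amount that vanishes with $\eps$. Taking the infimum over $\Gamma$ proves \eqref{eq:goal}.

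Finally, apply the lower bound to optimal routes. It gives a subsequential limit $\Gamma$ with $\mathcal A(\Gamma)\le C_\Lambda(x,y)$, and this is a minimizer. Theorem~\ref{th:shape} is proved. \qed

\appendix
\section{Proofs of auxiliary results}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{le:split}]
If $\gamma$ consists of $\gamma'$, then one step, then $\gamma''$, we have $g(\gamma)\le g(\gamma')+c_1+g(\gamma'')$. A single vertex has $g=0$. So the shortest initial subpath with $g>a$ has $g\le a+c_1$. If $k\ge2$, removing it and the next step leaves a path with $g>(k-1)(a+2c_1)$. The claim follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:radial}]
Cut $\gamma$ at a vertex $x_0$ that belongs to a pair realizing the diameter. Then $\gamma$ lies in a ball with $x_0$ on its boundary, hence in a half-space with $x_0$ on its boundary. In each arm, let $x_{j+1}$ be a vertex farthest from $x_j$ among those that come after $x_j$. Stop when no vertex is left or this distance is less than $a$.

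All vertices after $x_j$ lie in $B(x_j,|x_{j+1}-x_j|)$. They therefore lie in a half-space with $x_{j+1}$ on its boundary. By induction, each piece from $x_j$ to $x_{j+1}$ is radial. In the arm containing the other vertex of the pair, the first piece has radius $\diam\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:chain}]
In a row of diamonds of length $r$, let $k_j$ be the number of void diamonds just before the $j$th non-void one. These variables are i.i.d.\ and geometric. The corresponding link has length at most $k_jr+2\log r$, and weight at most $J_j=C(k_jr+2\log r)^\alpha$. For $h\ge0$ this constant can be taken to be one. By \eqref{eq:void}, $\|J_j\|_p\le C\log^\alpha r$.

To cross a non-void $\Diamond_s$, take the chain of those diamonds of the row on its axis that lie in $\Diamond_s$ at distance more than $\log s$ from both tips. Add one point within $\log s$ of each tip. The first and last links have length at most $C(\log s+(k+1)r)$, where $k$ is stochastically dominated by $k_1$. The same bound holds for the single link that is used when the chain is empty. By Minkowski's inequality,
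\[
b_h(s)\le\frac sr\big(b_h(r)+C\log^\alpha r\big)+C(r+\log s)^\alpha,\qquad s\ge r\ge r_0 .
\]
This proves the existence of the limit and (a). Monotonicity in $h$ is clear.

For (b), fix $r$ such that $(b_h(r)+C\log^\alpha r)/r\le\mu(h)+\eps/2$, and use the same crossing. The variables $T_h^+$ and $J_j$ have all moments, so the law of large numbers holds w.o.p. Also, w.o.p.\ no run of void diamonds is longer than $(\log s)^{3/2}$, which bounds the steps.

The first claim of (c) is the strong law of large numbers. For the second, go out along one row and return along a parallel row at distance $r$. Infinitely often, facing diamonds of the two rows are both non-void. There the two chains can be joined by a step of length at most $2r$. This gives paths with fixed first and last vertices and arbitrarily negative weight. Adding $x$ and $y$ changes their weight by a fixed finite amount.
\end{proof}

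\section{Statement of AI use}
This manuscript, including its proofs, was written by an AI system (Claude). It has not been refereed or formally verified.

\end{document}
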